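# AN INFINITE HIERARCHY OF CONSTRAINT QUALIFICATIONS FOR EXACT PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

For every integer $k\ge2$ we construct one polynomial inequality in at most three variables with the following property. The classical nondifferentiable penalty functions are locally exact at the origin for every $C^k$ objective with a constrained local minimum there, but not for some $C^{k-1}$ objective with a strict one. With constraints of degree at most $D\ge2$ in $n\ge10$ variables, the number of derivatives needed can be $D^{n-8}+2$. Conversely, suppose the constraints are analytic and their active gradients are independent at all other nearby feasible points. Then exactness for all polynomial objectives implies exactness for all $C^k$ objectives for some finite $k$. For polynomial constraints this $k$ is at most singly exponential in the number of variables and constraints. For $C^\infty$ constraints there may be no such $k$.

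*Key words:* Nonlinear Programming, Exact Penalty Functions, Constraint Qualification, Error Bounds, Finite Determinacy.

## 1. Introduction

Consider the program

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0, \tag{1.1}$$

with continuous $g:\mathbf R^n\to\mathbf R^m$ and $h:\mathbf R^n\to\mathbf R^l$. Let $S$ be its feasible set and $r(x):=\|g(x)_+,h(x)\|_1$ the constraint violation. Han and Mangasarian [11] studied the penalty functions

$$P(x,\alpha):=f(x)+\alpha Q(\|g(x)_+,h(x)\|), \tag{1.2}$$

in which the norm is arbitrary and $Q:\mathbf R_+\to\mathbf R_+$ vanishes only at $0$, with $0<Q'(0+)<\infty$. For $C^1$ data they proved that a strict local solution $\bar x$ satisfying the Mangasarian–Fromovitz constraint qualification is a local minimum of $P(\cdot,\alpha)$ for all large $\alpha$ [11, Theorem 4.4]. They also proved that this exactness property implies the Karush–Kuhn–Tucker conditions, and suggested regarding it as a constraint qualification in its own right [11, Theorem 4.8]. We ask how far the hypothesis on the constraints in the first of these theorems can be weakened.

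For Lipschitz objectives the answer is known. The penalty function is exact for all of them if and only if the error bound

$$\operatorname{dist}(x,S)\le C\,r(x)\quad\text{for } x \text{ near } \bar x \tag{1.3}$$

holds; see Clarke [6, Proposition 2.4.3] and Dolgopolik [7, Corollary 2.9]. Later qualifications, such as quasinormality [14] and relaxed constant positive linear dependence [1], yield exactness through (1.3). For one fixed objective, exactness is equivalent to calmness [5], and a global version of this equivalence is given in [12]. Exactness without (1.3) is known for special structures such as complementarity constraints, under hypotheses that involve the objective [2]. For analytic data it can also be obtained by replacing $r$ with a fractional power [16], which leaves the class (1.2).

We show that (1.3) is the first member of an infinite sequence of strictly weaker conditions. Call the constraints *$k$-exact* at $\bar x$ if (1.2) is exact for every $C^k$ objective for which $\bar x$ is a local solution. By definition this is the weakest qualification that guarantees exactness for $C^k$ objectives, in the sense in which Gould and Tolle [10] sought the weakest one for the existence of multipliers. Every additional derivative of the objective admits new constraint systems. To our knowledge neither this phenomenon nor the bounds on $k$ below have been established before.

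Section 2 shows that $k$-exactness may be tested on strict local solutions, that 1-exactness is (1.3), and that $k$-exactness implies $\operatorname{dist}(x,S)^k\le Cr(x)$. Section 3 gives the estimates needed for our examples. The main results are in Section 4. Theorem 4.1 separates $k$-exactness from $(k-1)$-exactness by a single polynomial inequality, for every $k\ge2$. Corollary 4.3 shows that quadratic constraints can require exponentially many derivatives. Theorem 4.4 and Corollary 4.6 show that this growth is of the right order when the linear independence condition of Pietrzykowski [15] fails at most at $\bar x$, as it does in these examples. For such polynomial systems of degree $D$, with $\sigma$ variables and constraints in all, the worst case is $D^{\Theta(\sigma)}$. Theorem 4.7 gives a $C^\infty$ constraint for which infinitely many derivatives suffice and no finite number does. Theorem 4.8 shows that the power $k$ in the error bound is optimal for $C^1$ constraints, and within 2 of optimal for polynomial constraints when $k$ is even.

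Throughout, $\bar x=0$ is feasible and objectives need only be defined near $0$. The Euclidean norm is $|\cdot|$, and $C$ denotes a positive constant that may change from line to line.

## 2. Exactness as a constraint qualification

**Definition 2.1.** A function $f$ with $f(0)=0$ is *admissible* if $f\ge0$ on $S$ near $0$. It is *exact* if, for some $\alpha\ge0$, $f+\alpha r\ge0$ near $0$. For $k\in\{1,2,\dots,\infty\}$ the constraints are *$k$-exact* if every admissible $C^k$ function is exact. The least such $k$, if there is one, is their *order*. The constraints are *regular off the origin* if, at every feasible $x\ne0$ near $0$, the gradients of the equalities and the active inequalities are linearly independent.

Near $0$ the term $Q(\|g(x)_+,h(x)\|)$ lies between two positive multiples of $r(x)$. Hence $f$ is exact if and only if $0$ is a local minimum of $P(\cdot,\alpha)$ for all large $\alpha$, whichever norm and function $Q$ are chosen; compare [11, Theorem 4.2]. All our results therefore apply to the whole class (1.2).

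Restricting attention to strict local solutions, as is done in [11, Theorem 4.4], does not change the definition.

**Theorem 2.2** (Strict local solutions suffice). *Let $1\le k\le\infty$. If the constraints are not $k$-exact, then there is an admissible $C^k$ function which is not exact and for which $0$ is a strict local solution of (1.1).*

**Proof.** Let $f\in C^k$ be admissible and not exact. There are nonzero points $x^j\to0$ with $f(x^j)<-jr(x^j)$. For $i\ge0$ choose a $C^\infty$ function $\eta_i\ge0$ that is positive precisely on the shell $2^{-i-1}<|x|<2^{-i+1}$. Scale it so that its $C^i$ norm is at most $2^{-i}$ and $\eta_i(x^j)\le|f(x^j)|/4$ for the finitely many $x^j$ in the shell.

Then $\eta=\sum\eta_i$ is $C^\infty$, vanishes at $0$, and is positive for $0<|x|<2$. No point lies in more than two shells, so $(f+\eta)(x^j)\le f(x^j)/2<-jr(x^j)/2$. Thus $f+\eta$ has the required properties. ∎

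The next result is a smooth variant of the test with $f=-\operatorname{dist}(\cdot,S)$ used in [7].

**Theorem 2.3** (Exactness implies an error bound). *If the constraints are $k$-exact with $k<\infty$, then*

$$\operatorname{dist}(x,S)^k\le C\,r(x)\quad\text{near } 0. \tag{2.1}$$

*For $k=1$ the converse also holds.*

**Proof.** Suppose (2.1) fails. Then there are points $x^j$ with $|x^{j+1}|<|x^j|/4$ and $r(x^j)<j^{-2}d_j^k$, where $d_j=\operatorname{dist}(x^j,S)\le|x^j|\le1$. The closed balls with centers $x^j$ and radii $d_j/2$ are disjoint and miss $S$. Take $\eta\in C^\infty$ supported in $|x|\le\frac12$ with $\eta(0)=1$, and put

$$f(x)=-\sum_j j^{-1}d_j^k\,\eta\big((x-x^j)/d_j\big).$$

The terms have disjoint supports and $C^k$ norms $O(1/j)$, so the series converges in $C^k$. The sum vanishes on $S$ and satisfies $f(x^j)<-jr(x^j)$. It is admissible and not exact.

Conversely, let (1.3) hold and let $f\in C^1$ be admissible. If $x'$ is a feasible point nearest to $x$, then $|x'|\le2|x|$. So for $x$ near $0$ we have $f(x)\ge f(x')-C|x-x'|\ge-Cr(x)$. ∎

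## 3. Estimates on thin infeasible sets

Points of $\mathbf R^3$ are written $x=(t,y,z)$, and points of $\mathbf R^2$ are written $x=(t,y)$.

In our main example the infeasible points form very thin tubes. An admissible objective can then be only slightly negative. The first lemma shows that such an objective can fail to be exact only if one of its partial derivatives defines a regular surface passing very close to the tubes.

Its proof uses two familiar devices. One is to add a multiple of the constraint so as to obtain a concave function, as in the penalization of zero-one constraints [8]. The other is Glaeser's gradient inequality for nonnegative functions [9].

**Lemma 3.1.** *Consider a single constraint $g\le0$ in $\mathbf R^3$ with $g\in C^2$ and $g(0)=0$. Let $M\ge2$ be an integer, and suppose that all infeasible points near $0$ satisfy*

$$|y|\le t,\qquad |z|\le t,\qquad g(x)\le t^{2M+2},\qquad \partial_y^2g(x)\le-t^2. \tag{3.1}$$

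*Let $f\in C^4$ be admissible. Then $\nabla f(0)=0$, and*

(i) *$|\nabla f(x)|\le Ct^M$ at all $x$ near $0$ with $f(x)<0$;*

(ii) *if $\nabla^2f(0)=0$, then $f$ is exact.*

**Proof.** Let $x$ be infeasible and near $0$, so that $t>0$. Let $\Sigma$ be the maximal segment of infeasible points through $x$ parallel to the $y$-axis. By (3.1) it lies in $|y|\le t$. At its end points $g=0$, and hence $f\ge0$. If $\kappa\ge0$ and $\partial_y^2f\le\kappa t^2$ on $\Sigma$, then $f+\kappa g$ is concave on $\Sigma$. Therefore

$$\partial_y^2f\le\kappa t^2\ \text{ on }\Sigma\quad\Longrightarrow\quad f(x)+\kappa g(x)\ge0. \tag{3.2}$$

Let $K>0$ bound $\partial_y^2f$ near $0$. Since $t$ is constant on $\Sigma$ we may take $\kappa=K/t^2$, which gives $f(x)\ge-Kt^{2M}$. Thus $\phi:=f+Kt^{2M}$ is nonnegative on a full neighborhood of $0$. As $\phi(0)=0$, we get $\nabla f(0)=\nabla\phi(0)=0$.

Let $\Lambda>0$ bound the norm of $\nabla^2\phi$ near $0$. For $x$ close enough to $0$,

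$$0\le\phi\big(x-\nabla\phi(x)/\Lambda\big)\le\phi(x)-|\nabla\phi(x)|^2/(2\Lambda).$$

Where $f<0$ we have $\phi\le Kt^{2M}$, so $|\nabla\phi|\le Ct^M$. Since $\nabla\phi-\nabla f=O(t^{2M-1})$, this proves (i).

If $\nabla^2f(0)=0$, the cubic Taylor term of $\phi$, which is also that of $f$, is nonnegative and odd. So it vanishes. Hence $\partial_y^2f=O(|x|^2)$, which is $O(t^2)$ on the segments $\Sigma$. Now (3.2) applies with $\kappa$ independent of $x$, and this proves (ii). ∎

The tubes will follow curves on the cone $ty=z^2$ which are close to regular surfaces only up to a prescribed degree of smoothness. For an integer $k\ge4$ put

$$\beta=k-\tfrac32,\qquad \theta=\tfrac12(\beta+1),\qquad \gamma_\pm(t)=(t,t^\beta,\pm t^\theta)\quad(t>0), \tag{3.3}$$

$$F=ty-z^2,\qquad G=y^2-t^{2k-3}.$$

Then $1<\theta<\beta<k-1$, and neither $\theta$ nor $\beta$ is an integer. Both $F$ and $G$ vanish on $\gamma_\pm$.

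Fix a $C^\infty$ function $\chi:\mathbf R^2\to[0,1]$ that equals 1 on $[-1,1]^2$ and vanishes outside $(-2,2)^2$. For $a>0$ let $\chi_a(x)=\chi(y/(at),z/(at))$ when $t>0$. Any product containing $\chi_a$ is defined to be zero when $t\le0$. We shall use the fact that a function which is $C^\infty$ off the origin and positively homogeneous of degree greater than $k-1$ belongs to $C^{k-1}$.

**Lemma 3.2.** *Let $k\ge4$.*

(i) *Suppose $\varphi\in C^{k-1}$ and, for one fixed sign, $\varphi(\gamma_\pm(t_j))=O(t_j^{k-1})$ along a sequence $t_j\to0+$. Then $\nabla\varphi(0)=0$.*

(ii) *The nonnegative function*

$$f_k:=(y-t^\beta\chi_4)^2+t^{2\theta-2}(z-t^\theta)^2\chi_4$$

*is $C^{k-1}$ and vanishes at $\gamma_+(t)$ for $0<t\le1$. If $0<t\le1$, $|y|\le4t$, $|z|\le4t$ and $f_k(x)\le t^{2\beta}$, then*

$$F(x)^2+G(x)^2\le25\,t^2f_k(x). \tag{3.4}$$

**Proof.** (i) Let $T$ be the Taylor polynomial of $\varphi$ of degree $k-2$. Then $T(\gamma_\pm(t))$ is a finite sum of real powers of $t$ that is $O(t^{k-1})$ along the sequence. So the coefficients of $t$, $t^\theta$ and $t^\beta$ in this sum vanish.

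The monomial $t^ay^bz^c$ contributes the exponent $a+b\beta+c\theta$. The exponent 1 arises only from $t$. The exponent $\theta$ arises only from $z$, because $\theta<\beta$ and $\theta$ is not an integer. The exponent $\beta$ arises only from $y$, because $2\theta>\beta$ and neither $\beta$ nor $\beta-\theta=\theta-1$ is an integer. Hence $T$ has no linear terms.

(ii) On expansion, $f_k-y^2$ is a sum of functions that are $C^\infty$ off the origin and homogeneous of degree $\beta+1$, $3\theta-1$ or $2\beta$. Each of these degrees is at least $k-\frac12$, so $f_k\in C^{k-1}$.

Where $t>0$ and $|y|,|z|\le4t$ we have $\chi_4=1$. This shows that $f_k(\gamma_+(t))=0$ for $0<t\le1$. Under the hypotheses of (3.4) it also gives

$$|y-t^\beta|\le\sqrt{f_k}\le t^\beta,\qquad |z-t^\theta|\le t^{1-\theta}\sqrt{f_k}\le t^\theta.$$

Consequently $|F|\le t|y-t^\beta|+|z^2-t^{2\theta}|\le4t\sqrt{f_k}$ and $|G|\le3t^\beta\sqrt{f_k}\le3t\sqrt{f_k}$. ∎

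The last estimate concerns the plane and is needed only for Theorem 4.8. In it $\theta$ is a free parameter.

**Lemma 3.3.** *Let $k\ge2$, $\theta>1$, $c>1$ and $V=\{(t,y)\mid t>0,\ t^\theta<y<ct^\theta\}$. Suppose that for each $\mu<k$ the equation $a+b\theta=\mu$ has at most two solutions in nonnegative integers. If $f\in C^k$ is nonnegative near $0$ on the part of the open positive quadrant outside $V$, then*

$$f(t,y)\ge-C\,t^{k-2\theta}(y-t^\theta)(ct^\theta-y)\quad\text{on } V \text{ near } 0.$$

**Proof.** Let $T$ be the Taylor polynomial of $f$ of degree $k-1$, and give $t^ay^b$ the weight $a+b\theta$.

Suppose first that $T$ has a term of weight less than $k$, and let $\mu$ be the least weight that occurs. As $t\to0+$, the function $t^{-\mu}f(t,wt^\theta)$ converges, uniformly for bounded $w$, to a polynomial $\pi(w)$ with one or two nonzero terms. This polynomial is nonnegative on $(0,1]$ and on $[c,\infty)$, so its lowest and highest coefficients are positive. Hence $\pi>0$ on $[1,c]$, and $f>0$ on $V$ near $0$.

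Otherwise $\partial_yT=O(t^{k-\theta})$ and $\partial_y(f-T)=O(t^{k-1})$ on $V$. Integrating in $y$ from the nearer boundary curve gives

$$f\ge-Ct^{k-\theta}\min\{y-t^\theta,\ ct^\theta-y\}.$$

The larger of the two numbers in braces is at least $(c-1)t^\theta/2$, and the assertion follows. ∎

## 4. Orders of exactness

We first show that each derivative of the objective matters.

**Theorem 4.1** (Every finite order occurs). *For each integer $k\ge2$, the single polynomial constraint $g\le0$ given below is regular off the origin and has order $k$:*

$$g=t^3-y^2\quad(k=2),\qquad\qquad g=ty(t+y)\quad(k=3)$$

*in $\mathbf R^2$, and*

$$g=t^N-(ty-z^2)^2-(y^2-t^{2k-3})^2\quad(k\ge4) \tag{4.1}$$

*in $\mathbf R^3$, where $N$ is any odd integer with $N\ge5k$.*

**Proof.** Let $k\ge4$, so that $g=t^N-F^2-G^2$, and use the notation (3.3). We begin by locating the points $x\ne0$ near $0$ with $g(x)\ge0$. Since $N$ is odd we have $t\ge0$, and $t=0$ would force $x=0$. So $t>0$ and $|F|,|G|\le t^{N/2}$.

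The bound on $G$ gives $\big||y|-t^\beta\big|\le t^{N/2-\beta}$. The bound on $F$ gives $y\ge-t^{N/2-1}$. Together these imply $y>0$. Next,

$$|z^2-t^{2\theta}|\le|F|+t|y-t^\beta|\le2t^{N/2-\beta},$$

so $\big||z|-t^\theta\big|\le2t^{N/2-\beta-\theta}$. Since $\beta+\theta<3k/2$, we conclude that

$$y=t^\beta+O(t^k),\qquad |z|=t^\theta+O(t^k). \tag{4.2}$$

In particular $y\ne0$ and $z\ne0$. If $g(x)=0$ then $(F,G)\ne0$, so the derivatives $\partial_zg=4zF$ and $\partial_yg=-2tF-4yG$ do not both vanish. This proves regularity off the origin. Also

$$\partial_y^2g=-2t^2-8y^2-4G\le-t^2,$$

so (3.1) holds with $M=k$.

Suppose that $f\in C^k$ is admissible and not exact. By Lemma 3.1(ii), some first partial derivative $\varphi\in C^{k-1}$ of $f$ has $\nabla\varphi(0)\ne0$. There are infeasible points $x^j\to0$ with $f(x^j)<0$, and we may assume that their $z$-coordinates have the same sign. Lemma 3.1(i) and (4.2) give $\varphi(\gamma_\pm(t_j))=O(t_j^k)$. This contradicts Lemma 3.2(i). Hence the constraint is $k$-exact.

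Now consider the $C^{k-1}$ function

$$f=f_k-t^{N-1}\chi_1.$$

If $f(x)<0$ and $x$ is near $0$, then $t>0$, $|y|,|z|\le2t$ and $f_k(x)<t^{N-1}\le t^{2\beta}$. By (3.4), $F^2+G^2\le25t^{N+1}<t^N$, so $x$ is infeasible. Thus $f$ is admissible. At $\gamma_+(t)$, however,

$$f+\alpha r=-t^{N-1}+\alpha t^N,$$

which for every $\alpha$ is negative when $t$ is small. Hence the constraint is not $(k-1)$-exact.

It remains to treat $k=2$ and $k=3$, where regularity off the origin is clear. At the points $(t,0)$ for $k=2$, and $(t,t)$ for $k=3$, we have

$$0<r(x)\le C\operatorname{dist}(x,S)^k\quad\text{as } t\to0+. \tag{4.3}$$

By Theorem 2.3 these constraints are not $(k-1)$-exact.

Let $k=2$ and let $f\in C^2$ be admissible. For large $\alpha$ the function $f+\alpha g$ is concave in $y$ near $0$. It is nonnegative at $y=\pm t^{3/2}$, and hence between these values. So $f$ is exact.

Let $k=3$ and let $f\in C^3$ be admissible. Both axes are feasible, so $\nabla f(0)=0$. Write $f=q+R$, where $q$ is a quadratic form, $R=O(|x|^3)$ and $\nabla R=O(|x|^2)$. The form $q$ is nonnegative on the cone $S$. Since $g$ is odd, $S\cup(-S)=\mathbf R^2$, and so $q\ge0$ everywhere.

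If $f$ is not exact, there are infeasible points $x^j\to0$ with $f(x^j)<-jg(x^j)$ and $x^j/|x^j|\to e$. From $q(x^j)+jg(x^j)\le C|x^j|^3$ we obtain $q(e)=g(e)=0$. Let $w^j$ be the orthogonal projection of $x^j$ on the feasible line $\mathbf Re$. Then $R(w^j)=f(w^j)\ge0$, so

$$f(x^j)\ge R(x^j)\ge-C|x^j|^2|x^j-w^j|\ge-Cg(x^j)$$

for large $j$. The last step holds because exactly one of the three linear factors of $g$ vanishes at $e$. This contradicts the choice of $x^j$. ∎

**Remark 4.2.** By (4.2), the tangent cone at $0$ of the feasible set of (4.1) is all of $\mathbf R^3$. Every admissible $C^1$ function therefore has $\nabla f(0)=0$, and satisfies the Karush–Kuhn–Tucker conditions with multiplier zero. The loss of exactness below $k$ derivatives is not caused by a lack of multipliers.

The degree of (4.1) grows with $k$. A chain of powers, as in the standard examples for the Łojasiewicz exponent [3, Example 1], trades degree for dimension.

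**Corollary 4.3** (Exponential lower bound). *For all integers $D\ge2$ and $n\ge10$ there is a system of one inequality and $n-3$ equalities in $\mathbf R^n$, all polynomial of degree at most $D$, which is regular off the origin and has order $D^{n-8}+2$.*

**Proof.** Put $j=n-8$. Use the variables $t,y,z,w_1,\dots,w_{j+3},\xi,\zeta$, write $w_0=t$, and impose

$$w_i=w_{i-1}^D\quad(1\le i\le j),\qquad w_i=w_{i-1}^2\quad(j<i\le j+3),$$

$$\xi=ty-z^2,\qquad \zeta=y^2-tw_{j+1},\qquad tw_{j+3}-\xi^2-\zeta^2\le0.$$

Let $x=(t,y,z)$ and let $e$ be the vector of residuals of the equalities. The equalities are triangular, so $(x,e)$ is a polynomial coordinate system with polynomial inverse. In it the constraints read $e=0$ and $\tilde g(x,e)\le0$. Here $\tilde g(\cdot,0)$ is the function $g$ of (4.1) with $k=D^j+2$ and $N=8D^j+1\ge5k$. Regularity off the origin is therefore inherited from Theorem 4.1.

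Near $0$ we have $|\tilde g(x,e)-g(x)|\le C|e|$, and $|f(x,e)-f(x,0)|\le C|e|$ for any $f\in C^1$. Hence $f$ is admissible, or exact, precisely when $f(\cdot,0)$ is so for (4.1). The two systems thus have the same order. ∎

We turn to upper bounds. For a unit vector $(u,v)\in\mathbf R^{m+l}$ define

$$\psi(x,u,v)=\max\Big\{\Big\|\sum_iu_i\nabla g_i(x)+\sum_jv_j\nabla h_j(x)\Big\|_\infty,\ \max_i|u_ig_i(x)|,\ \max_ig_i(x),\ \max_j|h_j(x)|\Big\},$$

omitting maxima over empty index sets. This nonnegative function vanishes for some unit $(u,v)$ if and only if $x$ is feasible and its active gradients are linearly dependent.

The following theorem is in the spirit of results on sufficiency of jets [13], in which a lower bound of this kind limits the number of Taylor coefficients that matter.

**Theorem 4.4** (Polynomial objectives decide exactness). *Let $g,h\in C^2$. Suppose there are $c>0$ and an integer $L\ge1$ such that*

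$$\psi(x,u,v)\ge c|x|^L\quad\text{for all } x \text{ near } 0 \text{ and all unit } (u,v). \tag{4.4}$$

*Put $k=2L+2$. If every admissible polynomial of degree at most $k$ for which $0$ is a strict local solution is exact, then the constraints are $k$-exact.*

**Proof.** Let $f\in C^k$ be admissible, and let $T$ be its Taylor polynomial of degree $k$. Near $0$ the polynomial $\pi=T+2|x|^k$ satisfies $f+|x|^k\le\pi\le f+3|x|^k$. So $0$ is a strict local solution for $\pi$, and by hypothesis there is an $\alpha$ with

$$f(x)\ge-\alpha r(x)-3|x|^k\quad\text{near } 0. \tag{4.5}$$

Fix $x$ near $0$ and write $\rho=|x|$ and $r=r(x)$. We must show that $f(x)\ge-Cr$. This is clear if $r=0$, and it follows from (4.5) if $r\ge\rho^k$. Assume then that $0<r<\rho^k$. We shall find a feasible point close to $x$ and extrapolate away from it until (4.5) becomes useful. All constants below are independent of $x$.

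Let $A=\{i\mid |g_i(x)|<c\rho^L\}$ and $H=(g_A,h)$. For small $\rho$ we have $r<c\rho^L$, so

$$g_i(x)\le-c\rho^L\quad\text{for } i\notin A. \tag{4.6}$$

If $(u,v)$ is a unit vector with $u$ supported on $A$, the last three entries in the definition of $\psi$ are less than $c\rho^L$. By (4.4) the first entry is at least $c\rho^L$. Hence the Jacobian of $H$ at $x$ has a right inverse $B$ of norm at most $\rho^{-L}/c$.

Put $b=(g_A(x)_+,h(x))$, so that $|b|\le r$, and let $E(e)=H(x+Be)-H(x)-e$. For $|e|\le2r$ and small $\rho$, Taylor's formula gives

$$|E(e)|\le C\rho^{-2L}r^2\le C\rho^2r\le r.$$

By Brouwer's theorem the map $e\mapsto-b-E(e)$ has a fixed point $e$ in this ball. With $d=Be$ we get

$$H(x+d)=H(x)-b,\qquad |d|\le Cr\rho^{-L}.$$

Let $\lambda=\rho^k/r>1$ and $\hat x=x-\lambda d$. Then $|d|\le\lambda|d|\le C\rho^{L+2}$. By (4.6), the inequalities with $i\notin A$ hold at both $x+d$ and $\hat x$. In particular $x+d$ is feasible, so $f(x+d)\ge0$.

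For any fixed $C^2$ function $\varphi$,

$$\varphi(\hat x)=\varphi(x)+\lambda\big(\varphi(x)-\varphi(x+d)\big)+O(\lambda^2|d|^2),$$

and the error term is $O(\rho^k)$. Applied to $H$, this gives $H(\hat x)=H(x)+\lambda b+O(\rho^k)$, and so

$$r(\hat x)\le(1+\lambda)r+C\rho^k\le C\rho^k.$$

Applied to $f$, it gives $f(\hat x)\le(1+\lambda)f(x)+C\rho^k$. Since $|\hat x|\le2\rho$, inequality (4.5) at $\hat x$ now yields

$$(1+\lambda)f(x)\ge-C\rho^k=-C\lambda r.$$

Thus $f(x)\ge-Cr$. ∎

To verify (4.4) we quote the Łojasiewicz inequality and its effective form.

**Lemma 4.5** (Łojasiewicz, see [4, Theorem 6.4]; Basu and Mohammad-Nezhad [3, Theorem 1]). *Let $X\subset\mathbf R^\sigma$ be compact. Let $\phi_1,\phi_2:X\to\mathbf R$ be continuous with subanalytic graphs, and let $\phi_2$ vanish wherever $\phi_1$ does. Then $|\phi_2|^L\le C|\phi_1|$ on $X$ for some positive integer $L$. If $X$ and both graphs are defined by quantifier-free formulas in polynomials of degree at most $d$, where $d\ge2$, then one may take $L=(8d)^{2(\sigma+7)}$.*

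**Corollary 4.6** (Finite order for analytic constraints). *Let $g$ and $h$ be analytic and regular off the origin. The following are equivalent:*

(i) *every admissible polynomial is exact;*

(ii) *the constraints are $\infty$-exact;*

(iii) *the constraints are $k$-exact for some finite $k$.*

*If these hold and the constraints are polynomials of degree at most $D\ge2$, then their order is at most*

$$2(8D+8)^{2(n+m+l+7)}+2.$$

**Proof.** Clearly (iii) implies (ii) and (ii) implies (i). Let $X$ be the product of a small closed ball about $0$ and the unit sphere of $\mathbf R^{m+l}$. The function $\psi$ is a maximum of finitely many analytic functions, and on $X$ it vanishes only where $x=0$. Lemma 4.5 with $\phi_1=\psi$ and $\phi_2=|x|$ gives (4.4). So (i) implies (iii) by Theorem 4.4. In the polynomial case the lemma applies with $d=D+1$ and $\sigma=n+m+l$. ∎

Consider all polynomial systems of degree at most $D\ge2$ that are regular off the origin and have $n+m+l\le\sigma$, where $\sigma\ge18$. The system of Corollary 4.3 has $n+m+l=2n-2$. Corollaries 4.3 and 4.6 therefore show that the largest order in this class is $D^{\Theta(\sigma)}$.

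Analyticity cannot be replaced by infinite differentiability in Corollary 4.6.

**Theorem 4.7** (A constraint of infinite order). *There is a $C^\infty$ function $g$ on $\mathbf R^3$ such that the constraint $g\le0$ is regular off the origin and $\infty$-exact, but is not $k$-exact for any finite $k$.*

**Proof.** For integers $\nu\ge3$ choose integers $i(\nu)$ with $3\le i(\nu)\le\nu$, so that every integer $i\ge3$ occurs infinitely often. Put

$$t_\nu=4^{-\nu},\qquad s_\nu=\frac1{i(\nu)}+t_\nu^{\,i(\nu)+1/4},\qquad p_\nu=(t_\nu,\ s_\nu^2t_\nu,\ s_\nu t_\nu),\qquad \epsilon_\nu=\exp(-1/t_\nu).$$

Then $F(p_\nu)=0$, $s_\nu<\frac12$ and $\epsilon_\nu<t_\nu/8$. Let $\eta:\mathbf R^3\to[0,1]$ be a $C^\infty$ function that equals 1 for $|x|\le\frac18$ and 0 for $|x|\ge\frac14$. The functions $\eta_\nu(x)=\eta((x-p_\nu)/t_\nu)$ have disjoint supports. Define $\omega(0)=0$ and

$$\omega(x)=\sum_\nu\eta_\nu(x)\,\epsilon_\nu^2\big(\epsilon_\nu^2-|x-p_\nu|^2\big)-\Big(1-\sum_\nu\eta_\nu(x)\Big)\exp(-1/|x|),$$

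$$g=\omega-F^2.$$

The function $\omega$ and each of its derivatives is $O(|x|^M)$ for every $M$. So $\omega$ is $C^\infty$, and so is $\omega/|x|$ when given the value 0 at the origin.

At a point $x\ne0$ we have $\omega(x)<0$ unless $x$ lies in one of the balls $B_\nu=\{|x-p_\nu|\le\epsilon_\nu\}$. On $B_\nu$ we have $|y|,|z|\le t$, and on a neighborhood of $B_\nu$,

$$g=\epsilon_\nu^4-\epsilon_\nu^2|x-p_\nu|^2-F^2.$$

Hence (3.1) holds near $0$ for every $M$.

*Regularity.* Let $x\in B_\nu$ with $g(x)=0$, and put $w=x-p_\nu$. Since $F$ is a quadratic form with $F(p_\nu)=0$, we have $w\cdot\nabla F(x)=F(x)+F(w)$. Therefore

$$-\tfrac12\,w\cdot\nabla g(x)=\epsilon_\nu^4+F(x)F(w).$$

Here $w\ne0$, so $|F(x)|<\epsilon_\nu^2$. Also $|F(w)|\le|w|^2\le\epsilon_\nu^2$. Thus $\nabla g(x)\ne0$.

For the rest of the proof, let $\Phi_i$ be the invertible linear map

$$\Phi_i(t,y,z)=\big(t,\ y-2z/i+t/i^2,\ z-t/i\big).$$

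It satisfies $F\circ\Phi_i=F$. If $i(\nu)=i$, then

$$\Phi_i(p_\nu)=\big(t_\nu,\ t_\nu^{2i+3/2},\ t_\nu^{i+5/4}\big)=\gamma_+(t_\nu), \tag{4.7}$$

where $\gamma_+$ is the curve (3.3) for $k=2i+3$.

*Exactness for $C^\infty$ objectives.* Suppose $f\in C^\infty$ is admissible and not exact. Then $f$ takes negative values in infinitely many of the balls $B_\nu$. By Lemma 3.1 some first partial derivative $\varphi$ of $f$ has $\varphi(0)=0$ and $\nabla\varphi(0)\ne0$. By the same lemma, $\varphi(p_\nu)=O(t_\nu^M)$ along these indices, for every $M$. After passing to a subsequence, $i(\nu)$ is either constant or tends to infinity.

If $i(\nu)=i$ is constant, apply Lemma 3.2(i) to $\varphi\circ\Phi_i^{-1}$, using (4.7). It gives $\nabla\varphi(0)=0$, a contradiction.

If $i(\nu)\to\infty$, then $s_\nu\to0$. Moreover $t_\nu=o(s_\nu^2)$, because $s_\nu\ge1/\nu$. Write $\nabla\varphi(0)=(a,b,c)$. Dividing $\varphi(p_\nu)$ by $t_\nu$ gives

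$$a+cs_\nu+bs_\nu^2=O(t_\nu)=o(s_\nu^2).$$

This forces $a=c=b=0$, again a contradiction.

*Failure for finite smoothness.* Fix $i\ge3$, put $k=2i+3$, and consider the $C^{k-1}$ function

$$f=f_k\circ\Phi_i-\omega/|x|.$$

Let $f(x)<0$ with $x$ near $0$. Then $\omega(x)>0$, so $x$ lies in some $B_\nu$. The last two coordinates of $\Phi_i(x)$ are therefore at most $4t$ in absolute value. Also $f_k(\Phi_i(x))<\omega(x)/t\le t^{2\beta}$. By (3.4),

$$F(x)^2\le25\,t\,\omega(x)<\omega(x),$$

so $x$ is infeasible. Hence $f$ is admissible.

For the infinitely many $\nu$ with $i(\nu)=i$, (4.7) gives $f(p_\nu)=-g(p_\nu)/|p_\nu|$, where $g(p_\nu)>0$. So $f$ is not exact. Since $i$ is arbitrary, the theorem follows. ∎

Fig. 1 collects the relations among the conditions. We do not know whether Corollary 4.6(ii) implies (iii) for polynomial constraints that are not regular off the origin.

$$\text{MFCQ}\ \Rightarrow\ \text{EB}\ \Leftrightarrow\ E_1\ \Rightarrow\ E_2\ \Rightarrow\ E_3\ \Rightarrow\ \cdots\ \Rightarrow\ E_{\rm fin}\ \Rightarrow\ E_\infty$$

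*Fig. 1. The hierarchy for $C^\infty$ constraints.* MFCQ is the Mangasarian–Fromovitz qualification, EB is (1.3), $E_k$ is $k$-exactness, and $E_{\rm fin}$ is $k$-exactness for some finite $k$. None of the one-way arrows can be reversed. For the first, take the constraints $t\le0$, $-t\le0$. For the others, use Theorems 4.1 and 4.7. The last arrow becomes an equivalence for analytic constraints that are regular off the origin.

Finally we determine how much of the error bound (1.3) survives along the hierarchy.

**Theorem 4.8** (Sharpness of the error bound). *Let $k\ge2$ be an integer and $\lambda>0$.*

(i) *If $\lambda<k$, there is a $k$-exact $C^1$ inequality in the plane for which no bound $\operatorname{dist}(x,S)^\lambda\le Cr(x)$ holds near $0$.*

(ii) *If $k=2p+2$ with $p\ge1$ an integer, the polynomial inequality*

$$(y^p-t^{p+1})(2t^{p+1}-y^p)\le0 \tag{4.8}$$

*is $k$-exact and admits no such bound with $\lambda<k-2$.*

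**Proof.** For $k=2,3$, part (i) follows from Theorem 4.1 and (4.3). In the other cases we use the region $V$ of Lemma 3.3. Its boundary curves have bounded slope near $0$. So the distance from the point $x_t=(t,\frac12(1+c)t^\theta)$ to the complement of $V$ is at least a constant times $t^\theta$. In both examples below $V$ is infeasible and $r(x_t)=O(t^k)$. A bound with power $\lambda$ therefore requires

$$\lambda\ge k/\theta. \tag{4.9}$$

(i) Let $k\ge4$ and $c=2$. Choose an irrational $\theta\in(1,\frac32)$ with $k/\theta>\lambda$. Put

$$g=t^{k-2\theta}(y-t^\theta)(2t^\theta-y)\quad\text{for } t>0,\qquad g=0\quad\text{for } t\le0.$$

This function is $C^1$ because $k-2\theta>1$, and its infeasible set is $V$. Since $\theta$ is irrational, each equation $a+b\theta=\mu$ has at most one integer solution. Lemma 3.3 gives $k$-exactness, while (4.9) fails.

(ii) Let $\theta=(p+1)/p$ and $c=2^{1/p}$, and let $g$ be the left side of (4.8). The infeasible set consists of $V$ and its image under a reflection that preserves $g$. The reflection is $y\mapsto-y$ for even $p$ and $t\mapsto-t$ for odd $p$. Factoring the two differences of $p$th powers gives

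$$g\ge t^{k-2\theta}(y-t^\theta)(ct^\theta-y)\quad\text{on } V.$$

In distinct nonnegative integer solutions of $a+b\theta=\mu$, the values of $b$ differ by nonzero multiples of $p$. Three solutions would thus require $\mu\ge2p\theta=k$. Lemma 3.3, applied to an admissible $f\in C^k$ and to its reflection, shows that $f$ is exact. Condition (4.9) reads $\lambda\ge2p=k-2$. ∎

Each constraint (4.8) is $\infty$-exact. Hence no Hölder error bound with a fixed exponent is necessary for the penalty functions (1.2) to be exact for all $C^\infty$ objectives, even for one polynomial inequality in two variables.
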